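# Learning Logic Programs with Totally Rectangular Graph Background Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horváth, Sloan and Turán proved that one nonrecursive Horn clause is polynomially PAC-learnable, using path predicates, when the background knowledge is the graph of a unary partial function. We extend their theorem, with the same hypothesis language, to all totally rectangular (Maltsev) digraphs. For a target predicate of arity $m$ and $n$ constants, the learner uses $O((mn+\log(1/\delta))/\varepsilon)$ examples. On unary partial function graphs it uses $O((m\sqrt n+\log(1/\delta))/\varepsilon)$. Both bounds are optimal. If the running time may depend on the size of the target clause, the path predicates can be dispensed with. Total rectangularity consists of one condition for each walk length, and dropping any one of these conditions makes learning intractable unless RP = NP. We also settle the case of colored unary partial function graphs.

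## 1 Introduction

A basic task of inductive logic programming is to learn a Horn clause from examples, relative to a database of background facts. The most specific clause covering $t$ positive examples is described by the $t$-th power of the database, which is exponentially large. Deciding whether a product of digraphs maps homomorphically to a digraph is NEXPTIME-complete [5]. It is therefore natural to ask which structural properties of the database make learning tractable.

For a single binary background predicate, the product homomorphism method gave positive results for forests and unions of cycles [15] and for unary function graphs [13]. The most general result in this line is Theorem 7 of Horváth, Sloan and Turán [14]. It states that a single clause is efficiently learnable if every vertex has outdegree at most 1, provided that hypotheses may use predicates $\mathrm{PATH}_d$ for walks of length $d$. Its sample bound is derived from a hypothesis size of $O(m^2+mn)$. The authors ask about larger graph classes and about colored graphs.

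We strengthen that theorem in three ways (Theorem 6).

- The background knowledge may be any *totally rectangular* graph. Besides unary partial function graphs, this class contains their reversals, all products of these, and the de Bruijn graphs. Indegrees and outdegrees may both be unbounded, and a component may have exponentially many cycles.
- The number of examples is optimal up to a constant factor, both for the new class and for the class of [14].
- Given a bound on the size of the target, the learner outputs an ordinary clause, without path predicates.

We also show that no condition in the definition of the class can be omitted (Theorem 7), and we answer the question on colors (Theorem 8).

Totally rectangular graphs are exactly the digraphs with a Maltsev polymorphism. They were studied by Kazda [16] and by Carvalho, Egri, Jackson and Niven [4]. The derived graph used below is a version of Kazda's quotient $G^+$, and lifting homomorphisms from this quotient is his idea. He used it to construct a majority polymorphism. By the Baker–Pixley theorem [1], concepts over these graphs can therefore be predicted from tables of their binary projections, as in the work of Dalmau and Jeavons [7]. Such tables may have on the order of $m^2n^2$ entries, and they do not provide a clause over the background predicate. The distinction matters: colored forests can be learned with tables, whereas ten Cate, Funk, Jung and Lutz [6] showed that learning clauses over them is hard. What is new here is the polynomial construction of the most specific clause, together with the tight sample bounds.

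Section 2 develops the graph-theoretic tools, and Section 3 defines the learning problem. Section 4 reduces learning to the computation of generated concepts, and Section 5 proves the main theorem. Section 6 treats weaker assumptions and colors. Section 7 lists open problems.

## 2 Graphs and totally rectangular graphs

Graphs are finite and directed. They may have loops and may be empty. Components are taken in the underlying undirected graph. A *homomorphism* is an edge-preserving map between vertex sets. We write $u\to^k v$ if there is a directed walk of length $k$ from $u$ to $v$, so $u\to^0v$ means $u=v$. A *permutation graph* is a possibly empty disjoint union of directed cycles.

A graph is *$k$-rectangular* if
$$u\to^k v,\quad u'\to^k v,\quad u'\to^k v'\qquad\text{imply}\qquad u\to^k v'.$$
Equivalently, the sets of $k$-step successors of any two vertices are equal or disjoint. The graph is *totally rectangular* if it is $k$-rectangular for all $k\ge1$.

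A *unary partial function graph*, that is, a graph with outdegrees at most 1, is totally rectangular because its successor sets have at most one element. Total rectangularity is preserved by reversal of all edges, by disjoint unions and by direct products.

### 2.1 Derived graphs

Let $G$ be any graph. Take the least equivalence relation on $E(G)$ under which edges with a common tail, and edges with a common head, are equivalent. For a vertex $v$, let $v^+$ be the class of the edges leaving $v$, and let $v^-$ be the class of the edges entering $v$. Each is undefined if there is no such edge.

The vertices of the *derived graph* $\partial G$ are the equivalence classes. Its edges are the pairs $(v^-,v^+)$ with both entries defined. The partial maps $v\mapsto v^+$ and $v\mapsto v^-$ are onto $V(\partial G)$. Also $|E(\partial G)|\le|E(G)|$, since every edge of $\partial G$ comes from a vertex with an outgoing edge.

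For a word $w\in\{+,-\}^k$, define $v^w\in V(\partial^kG)$ by applying the letters from left to right. A homomorphism $\varphi:A\to G$ maps equivalent edges to equivalent edges. Hence it induces homomorphisms $\partial^k\varphi:\partial^kA\to\partial^kG$ with
$$\partial^k\varphi(v^w)=\varphi(v)^w\quad\text{whenever }|w|=k\text{ and }v^w\text{ is defined.}\tag{1}$$
A word has *type* $(i,j)$ if it has $i$ letters $-$ and $j$ letters $+$.

**Lemma 1.** *Suppose that $v^w$ and $v^{w'}$ are defined, and that the type of $w$ is componentwise at most that of $w'$. Then $v^{w'}=v^{ww''}$ for a word $w''$ such that $ww''$ and $w'$ have the same type.*

*Proof.* If $x^-$ and $x^+$ are defined, then the class of the edge $(x^-,x^+)$ is both $x^{-+}$ and $x^{+-}$. By induction on $\ell$, if $x^+$ and $x^{(-)^\ell}$ are defined, then $x^{(-)^\ell+}$ and $x^{+(-)^\ell}$ are defined and equal.

We now use induction on $|w|$, the empty word being trivial. By symmetry, let $w=+w_1$, and write $w'=(-)^\ell{+}w_2$. Then $v^{w'}=(v^+)^{(-)^\ell w_2}$. Apply the induction hypothesis in $\partial G$ to the vertex $v^+$ and the words $w_1$ and $(-)^\ell w_2$. □

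In particular, all words of type $(i,j)$ that are defined at $v$ give the same vertex. We denote it by $v^{(i,j)}$. It is undefined if there is no such word.

Parts (i) and (iii) of the next lemma are essentially in [4, 16].

**Lemma 2.** *Let $G$ be totally rectangular with $n$ vertices.*

(i) *$\partial G$ is totally rectangular.*

(ii) *For $k,d\ge0$, we have $u\to^{k+d}v$ in $G$ iff $u^{(0,k)}$ and $v^{(k,0)}$ are defined and $u^{(0,k)}\to^d v^{(k,0)}$ in $\partial^kG$.*

(iii) *$\partial^nG$ is a permutation graph.*

*Proof.* By 1-rectangularity, the tails of equivalent edges have the same successors. Hence
$$(u,v)\in E(G)\iff u^+\text{ and }v^-\text{ are defined and equal.}\tag{2}$$
The edge classes along a walk of length $d+1$ from $u$ to $v$ form a walk of length $d$ from $u^+$ to $v^-$. Conversely, if such a walk in $\partial G$ has edges $(v_1^-,v_1^+),\dots,(v_d^-,v_d^+)$, then $u,v_1,\dots,v_d,v$ is a walk in $G$ by (2). This proves (ii) for $k=1$. Since $+$ and $-$ are onto, $(d+1)$-rectangularity of $G$ gives $d$-rectangularity of $\partial G$. Thus (i) holds, and (ii) follows by induction on $k$.

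For (iii), note that $|V(\partial G)|\le|V(G)|$. If equality holds, then $+$ and $-$ are bijections, and $G$ is a permutation graph by (2). So the number of vertices drops at every step until a permutation graph is reached. The derived graph of a permutation graph is isomorphic to it. □

## 3 Learning simple logic programs

### 3.1 Simple logic programs

We use the setting of [14]. The vocabulary has a target predicate $P$ of arity $m$, a binary predicate $R$, and constants $a_1,\dots,a_n$. The *background knowledge* $\mathcal B$ is a set of ground $R$-atoms, regarded as a graph on the constants. A *basic clause* has a $P$-atom as its head and $R$-atoms in its body, and its terms are variables or constants. Its *size* is the number of body atoms. A basic clause together with $\mathcal B$ is a *simple logic program*.

We identify a ground atom $P(b_1,\dots,b_m)$ with the tuple $b$, and we adopt the convention $b_{m+q}=a_q$ for $1\le q\le n$.

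The *body graph* $A_C$ of a basic clause $C$ has the variables of $C$ and all constants as vertices, and the body atoms as edges. Let $e_1,\dots,e_m$ be the terms of the head, and let $e_{m+q}=a_q$. The clause *covers* $b$ if some homomorphism $A_C\to\mathcal B$ sends $e_r$ to $b_r$ for all $r\le m+n$. The set $C_{\mathcal B}$ of covered tuples is the *concept* of $C$.

An *extended clause* may also contain atoms $\mathrm{PATH}_d(x,y)$, meaning $x\to^dy$, where $d\ge0$ is written in binary. An extended clause covering at least one tuple can be *unfolded* into an equivalent basic clause. For $d\ge1$, replace $\mathrm{PATH}_d$ by a chain of $d$ atoms. For $d=0$, identify the two terms.

### 3.2 The learning problem

Let $\mathcal C_{\mathcal B,m}$ consist of the concepts of basic clauses and the empty concept, which is represented by the empty program.

A PAC-learner [18] receives $\mathcal B$, $m$, $\varepsilon$ and $\delta$. It also receives independent examples from an unknown distribution, labeled by an unknown target concept. With probability at least $1-\delta$, it must output a hypothesis of error at most $\varepsilon$. It is *efficient* if it runs in time polynomial in $m,n,1/\varepsilon,1/\delta$ and its hypotheses can be evaluated in polynomial time.

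Already for unions of cycles, every consistent basic clause may be exponentially large [15]. Thus one has to admit either a more succinct language, such as extended clauses, or a bound $s$ on the target size as a further parameter. We treat both versions.

## 4 Generated concepts and the product homomorphism method

The class $\mathcal C_{\mathcal B,m}$ is closed under intersection [15]: rename variables apart, join the bodies, and equate the heads by $\mathrm{PATH}_0$. Hence every set $S$ of tuples lies in a smallest concept $G_{\mathcal B}(S)$. The product homomorphism method describes $G_{\mathcal B}(S)$ through homomorphisms from the power $\mathcal B^{|S|}$ and translates the description into a clause. We follow this plan, but keep only polynomially many vertices of the powers of the derived graphs of $\mathcal B$.

To pass from generated concepts to learning, we use the following known bounds.

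**Theorem 1.** *Let $\mathcal C$ be a concept class of VC-dimension $d$ over a finite set.*

(i) (Darnstädt [8]) *Suppose that $\mathcal C$ is closed under intersection. After $O((d+\log(1/\delta))/\varepsilon)$ examples, the smallest concept containing the positive ones has error at most $\varepsilon$ with probability at least $1-\delta$.*

(ii) ([2, 9]) *If $d\ge2$, $\varepsilon\le1/8$ and $\delta\le1/100$, then every PAC-learner for $\mathcal C$ needs $\Omega((d+\log(1/\delta))/\varepsilon)$ examples.*

## 5 Application to totally rectangular graphs

In this section $\mathcal B$ is totally rectangular and $S$ is a nonempty set of tuples. Put $\mathcal B_k=\partial^k\mathcal B$, and let $\sigma$ be the permutation whose graph is $\mathcal B_n$. Each $\mathcal B_k$ has at most $n$ vertices, so $\mathcal B_0,\dots,\mathcal B_n$ can be computed in polynomial time.

### 5.1 Homomorphisms into totally rectangular graphs

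Let $\psi:\partial A\to\partial G$ be a homomorphism. Say that $y\in V(G)$ *matches* $z\in V(A)$ if $y^\circ=\psi(z^\circ)$ for each $\circ\in\{+,-\}$ such that $z^\circ$ is defined.

**Lemma 3.** *Let $A$ be any graph, and let $G$ be totally rectangular and nonempty. Then every vertex of $A$ has a match, and any choice of matches is a homomorphism $A\to G$.*

*Proof.* If $z^-$ and $z^+$ are both defined, then $(\psi(z^-),\psi(z^+))$ is an edge of $\partial G$, so it equals $(y^-,y^+)$ for some $y$. If just one is defined, use the fact that $+$ and $-$ are onto. If neither is defined, every vertex matches $z$.

For an edge $(z_1,z_2)$ of $A$ we have $z_1^+=z_2^-$. Matches $y_1,y_2$ therefore satisfy $y_1^+=y_2^-$, and they form an edge by (2). □

### 5.2 A combinatorial description of covering clauses

An *address* is a triple $\alpha=(r,i,j)$ with $1\le r\le m+n$, $i,j\ge0$ and $i+j\le n$. Its *rank* is $i+j$. Put
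$$b[\alpha]=b_r^{(i,j)},\qquad \alpha^+=(r,i,j+1),\qquad \alpha^-=(r,i+1,j).$$
By Lemma 1, for every tuple $c$ and $\circ\in\{+,-\}$,
$$c[\alpha^\circ]=c[\alpha]^\circ\quad\text{whenever }c[\alpha]\text{ and }c[\alpha^\circ]\text{ are defined.}\tag{3}$$

Let $D(S)$ be the least set that contains all addresses of rank 0 and obeys the following rule:

> If $\alpha\in D(S)$ has rank less than $n$, and $b[\alpha]^\circ$ is defined for all $b\in S$, then $\alpha^\circ\in D(S)$.

Then $b[\alpha]$ is defined for all $b\in S$ and $\alpha\in D(S)$. By (3), the converse of the rule holds too: if $\alpha,\alpha^\circ\in D(S)$, then $b[\alpha]^\circ$ is defined for all $b\in S$.

An *equation* is a triple $(\alpha,\beta,d)$, where $\alpha,\beta\in D(S)$ have the same rank, $d\ge0$, and $d=0$ unless the rank is $n$. It *holds* for $c$ if $c[\alpha]\to^dc[\beta]$. Below rank $n$ this says $c[\alpha]=c[\beta]$, and at rank $n$ it says $\sigma^d(c[\alpha])=c[\beta]$. An equation is *valid* if it holds for all $b\in S$.

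For $0\le s\le\infty$, let $K_s(S)$ be the set of tuples $c$ such that

- $c[\alpha]$ is defined for every $\alpha\in D(S)$, and
- every valid equation $(\alpha,\beta,d)$ with $d\le s$ holds for $c$.

Clearly $S\subseteq K_\infty(S)\subseteq K_s(S)$.

**Theorem 2.** *If a basic clause $C$ of size at most $s$ covers $S$, then $K_s(S)\subseteq C_{\mathcal B}$.*

*Proof.* Let $A=A_C$ and $c\in K_s(S)$. For each $b\in S$, let $\varphi_b:A\to\mathcal B$ witness that $C$ covers $b$.

If $w$ has type $(i,j)$ and length $k\le n$, and $e_r^w$ is defined, call $e_r^w$ a *marked* vertex of $\partial^kA$ with address $\alpha=(r,i,j)$. Applying (1) to the prefixes of $w$ shows that $\alpha\in D(S)$, and that $\partial^k\varphi_b$ sends this vertex to $b[\alpha]$. If a marked vertex has two addresses $\alpha,\beta$, then $(\alpha,\beta,0)$ is valid, so $c[\alpha]=c[\beta]$.

For $k=n,n-1,\dots,0$, we construct a homomorphism $\psi_k:\partial^kA\to\mathcal B_k$ sending each marked vertex with address $\alpha$ to $c[\alpha]$.

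*The case $k=n$.* On components without marked vertices, use any one of the maps $\partial^n\varphi_b$. In any other component, fix a spanning tree and a marked vertex $z_0$ with address $\alpha$. Let $\lambda(z)$ be the number of forward edges minus the number of backward edges on the tree path from $z_0$ to $z$. Then
$$\partial^n\varphi_b(z)=\sigma^{\lambda(z)}(b[\alpha])\qquad(b\in S).\tag{4}$$
Define $\psi_n(z)=\sigma^{\lambda(z)}(c[\alpha])$. Recall that $\partial^nA$ has at most $s$ edges.

For an edge $(z,z')$, put $d=|\lambda(z)+1-\lambda(z')|$. This is 0 for a tree edge. Otherwise it is at most the length of the cycle that the edge closes with the tree, so $d\le s$. By (4), the equation $(\alpha,\alpha,d)$ is valid. It therefore holds for $c$, and so $\psi_n$ preserves the edge.

For a marked vertex $z$ with address $\beta$, we have $|\lambda(z)|\le s$. By (4), either $(\alpha,\beta,\lambda(z))$ or $(\beta,\alpha,-\lambda(z))$ is a valid equation. Hence $\psi_n(z)=c[\beta]$.

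*The case $k<n$.* We may assume that $\partial^kA$ is nonempty. Then $\mathcal B_k$ is nonempty, because $\partial^k\varphi_b$ exists. Let $z$ be marked with address $\alpha$. If $z^\circ$ is defined, then it is marked with address $\alpha^\circ$, and (3) gives
$$\psi_{k+1}(z^\circ)=c[\alpha^\circ]=c[\alpha]^\circ.$$
Thus $c[\alpha]$ matches $z$. By Lemma 3, choosing arbitrary matches for the unmarked vertices gives $\psi_k$.

Finally, $\psi_0$ sends $e_r$ to $c_r$ for every $r\le m+n$. Hence $C$ covers $c$. □

### 5.3 Concept representation

We represent a vertex of $\mathcal B_k$ by the two ends of a walk of length $k$ in $\mathcal B$. By Lemma 2(ii), each equation then becomes a single path atom.

---

**Algorithm 1** TOTALLYRECTANGULARGRAPH

**Require:** a totally rectangular graph $\mathcal B$, a nonempty set $S$, and $0\le s\le\infty$
**Ensure:** an extended clause whose concept is $K_s(S)$

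1. Compute $\mathcal B_0,\dots,\mathcal B_n$ and $D(S)$.
2. Take the head $P(x_1,\dots,x_m)$, and write $x_{m+q}$ for $a_q$. For $\alpha=(r,0,0)$, let $y_\alpha$ and $z_\alpha$ both be $x_r$. For every other $\alpha\in D(S)$, let them be two new variables.
3. For each $\alpha\in D(S)$, with $k$ denoting its rank:
   - if $\alpha^+\in D(S)$, add $\mathrm{PATH}_{k+1}(y_\alpha,z_{\alpha^+})$ to the body;
   - if $\alpha^-\in D(S)$, add $\mathrm{PATH}_{k+1}(y_{\alpha^-},z_\alpha)$ to the body.
4. For each ordered pair $\alpha,\beta\in D(S)$ of equal rank $k$, select the two smallest $d\le s$ for which $(\alpha,\beta,d)$ is a valid equation, or all such $d$ if there are fewer than two. Add $\mathrm{PATH}_{k+d}(y_\alpha,z_\beta)$ for each selected $d$.
5. Return the clause.

---

**Theorem 3.** *Algorithm 1 is correct and runs in polynomial time. The length of its output, and the time to evaluate it, are polynomial in $m$ and $n$. Moreover,*
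$$G_{\mathcal B}(S)=K_\infty(S).$$

*Proof.* There are at most $(m+n)(n+1)^2$ addresses. The set $D(S)$ and the values $b[\alpha]$ are computed in order of rank.

For $\alpha,\beta$ of rank $n$, each $b\in S$ either excludes all $d$ or prescribes $d$ modulo the length of the cycle through $b[\alpha]$. So the valid $d$, if there are any, form a progression $d_0,d_0+L,d_0+2L,\dots$, where $0\le d_0<L\le n!$ and $L$ is the least common multiple of these cycle lengths. The Chinese remainder algorithm for arbitrary moduli finds $d_0$ and $L$ in polynomial time.

If the equations for $d_0$ and $d_0+L$ hold for $c$, then $\sigma^L$ fixes $c[\alpha]$, and the whole progression holds. Thus the selected equations imply all valid equations with $d\le s$. Testing definedness on $D(S)$, and then the selected equations, decides membership in $K_s(S)$ in time polynomial in $m$ and $n$.

Let $c\in K_s(S)$. Since $+$ and $-$ are onto, for each $\alpha\in D(S)$ of rank $k$ we can choose values with
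$$y_\alpha^{(0,k)}=c[\alpha]=z_\alpha^{(k,0)}.$$
By Lemma 2(ii), the atoms of Step 3 become instances of (3), and the atoms of Step 4 become the selected equations. So the clause covers $c$.

Conversely, take a satisfying assignment with $x_r=c_r$. The equation $(\alpha,\alpha,0)$ is always selected. Hence $y_\alpha^{(0,k)}$ and $z_\alpha^{(k,0)}$ are defined and have a common value $\gamma_\alpha$. Step 3 forces $\gamma_{\alpha^\circ}=\gamma_\alpha^\circ$. By induction on the rank, $c[\alpha]$ is defined and equals $\gamma_\alpha$. Step 4 then gives the selected equations, so $c\in K_s(S)$.

In particular, $K_\infty(S)$ is a concept containing $S$. By Theorem 2, it is contained in every such concept. □

*Example 1.* The de Bruijn graph on $\{0,1\}^3$ has an edge $(u,v)$ when the last two letters of $u$ are the first two letters of $v$. In its derived graphs, $+$ deletes the first letter of a word and $-$ deletes the last, until a single loop remains. Equations thus compare subwords of the arguments with each other and with fixed words. For $S=\{(001,011),(110,100)\}$, Theorem 3 gives $G_{\mathcal B}(S)=\{(ppq,pqq):p,q\in\{0,1\}\}$.

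### 5.4 The VC-dimension

We show that few examples suffice to generate $G_{\mathcal B}(S)$. The following lemma controls the equations of rank less than $n$.

**Lemma 4.** *Let $X$ be a finite set of functions with domain $S$, and let $g$ be a partial map from $X$ to $X$. Call $u,v\in X$ twins if $g(u)=g(v)$ or both are undefined. Suppose that $X$ is the union of $t$ orbits $\{u,g(u),g^2(u),\dots\}$ and a $g$-closed set $X_0$ of constant functions. Then any nonempty $T\subseteq S$ can be enlarged by at most $t$ elements so that distinct twins differ on $T$.*

*Proof.* List $X_0$ first and then the orbits, each in its natural order, omitting repetitions. Suppose that $u$ is contributed by an orbit but is not the last element contributed by it. Then $g(u)$ comes after $u$. For every earlier $v$, the element $g(v)$ is undefined or comes no later than $u$. So $u$ has no earlier twin.

Thus at most $t$ elements outside $X_0$ have an earlier twin. Distinct members of $X_0$ already differ on $T$. Hence the equivalence relation "twins that agree on $T$" has at least $|X|-t$ classes. While it has fewer than $|X|$ classes, adding a suitable element of $S$ to $T$ increases their number. □

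**Theorem 4.** *The VC-dimension of $\mathcal C_{\mathcal B,m}$ is $O(mn)$. If $\mathcal B$ is a unary partial function graph, it is $O(m\sqrt n)$.*

*Proof.* For each nonempty $S$, we find $T\subseteq S$ of the stated size such that $D(T)=D(S)$ and the two sets have the same valid equations. Then $G_{\mathcal B}(T)=G_{\mathcal B}(S)$ by Theorem 3. Every concept containing $T$ thus contains $S$, so a shattered $S$ must equal $T$.

We start with any one-element $T$ and enlarge it in three stages.

*Stage 1: addresses.* Call $(\alpha,\circ)$ *blocked* if $\alpha\in D(S)$ has rank less than $n$ and $\alpha^\circ\notin D(S)$. A *witness* for this pair is a tuple $b\in S$ with $b[\alpha]^\circ$ undefined. If $T$ contains a witness for every blocked pair, then $D(T)=D(S)$.

For addresses with $r>m$, every example is a witness. For fixed $r\le m$ and $i$, the numbers $j$ with $(r,i,j)\in D(S)$ form an interval, by Lemma 1. So at most one pair $((r,i,j),+)$ is blocked. The symmetric statement holds for $-$. Hence $2mn$ witnesses suffice.

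*Stage 2: equations of rank $n$.* Suppose that $\alpha=(r,i,n-i)$ and $\beta=(r,i',n-i')$ lie in $D(S)$, with $d=i-i'>0$. The maps $+$ and $-$ are total on permutation graphs. So, for $b\in S$, both $b[\alpha]^{(0,d)}$ and $b[\beta]^{(d,0)}$ are defined, and both equal $b_r^{(i,n-i')}$. Lemma 2(ii) gives $b[\beta]=\sigma^d(b[\alpha])$.

Fix one address $\alpha_r\in D(S)$ of rank $n$ for each index $r$ that has one. By the preceding paragraph, it suffices to consider statements
$$b[\alpha_q]=\sigma^d(b[\alpha_r]),\qquad d\in\mathbb Z.\tag{5}$$

The graph $\mathcal B_n$ has at most $\sqrt{2n}$ different cycle lengths. For each $r\le m$, add one example for each cycle length that occurs among the vertices $b[\alpha_r]$, $b\in S$. The least common multiple $L_r$ of these lengths is now the same for $T$ and $S$. For $r>m$, this holds automatically.

Call $r$ and $q$ *linked* if some $d$ satisfies (5) for all $b\in T$. This is an equivalence relation, and for a linked pair the suitable $d$ form one residue class modulo $L_r$. If such a $d$ fails for some $b\in S$, then its whole residue class fails for $b$. Adding $b$ then unlinks $r$ and $q$.

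Links among indices greater than $m$ do not depend on $T$, so the number of equivalence classes can increase at most $m$ times. After at most $m(\sqrt{2n}+1)$ additions in this stage, $T$ and $S$ have the same valid equations of rank $n$.

*Stage 3: the remaining equations.* Regard the vertex sets of the graphs $\mathcal B_k$ as disjoint. For $\alpha\in D(S)$, let $\bar\alpha$ be the function $b\mapsto b[\alpha]$ on $S$, and let $X$ be the set of these functions. Put $g(\bar\alpha)=\overline{\alpha^+}$ when $\alpha^+\in D(S)$. This is well defined, since below rank $n$ the map $g$ applies $+$ pointwise whenever that is possible on all of $S$.

The addresses with $r>m$ give a $g$-closed set of constant functions. The intervals of Stage 1 cover the rest of $X$ by at most $m(n+1)$ orbits. Enlarge $T$ according to Lemma 4.

Suppose that two distinct functions $\bar\alpha,\bar\beta$ still agree on $T$, and choose them of largest possible rank. By Stage 2, this rank is less than $n$. Since $D(T)=D(S)$, the values $g(\bar\alpha)$ and $g(\bar\beta)$ are both defined or both undefined. If they are defined, they agree on $T$, and so they are equal by maximality. Thus $\bar\alpha$ and $\bar\beta$ are twins, a contradiction.

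Altogether $|T|=O(mn)$.

*Unary partial function graphs.* Let $\mathcal B$ be the graph of a partial function $f$. We make Stages 1 and 3 cheaper. Let $h(v)\le\infty$, the *height* of $v$, be the supremum of the lengths of walks ending in $v$.

Two edges are now equivalent exactly when they have the same head. By induction, $\mathcal B_k$ may be identified with the subgraph induced by the vertices of height at least $k$. For a vertex $v$ of $\mathcal B_k$ we have $v^+=f(v)$, while $v^-=v$ is defined iff $h(v)>k$. In particular, $b[(r,i,j)]=f^j(b_r)$ whenever the left side is defined.

In Stage 1, fix $r\le m$. Let $J$ be the largest $j\le n$ such that $f^j(b_r)$ is defined for all $b\in S$. A pair $((r,i,j),+)$ can be blocked only if $j=J$, and one example witnesses all such pairs. For $j\le J$, put
$$H_j=\min_{b\in S}h(f^j(b_r)).$$
A blocked pair $((r,i,j),-)$ is witnessed by any example attaining $H_j$.

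We have $H_{j+1}\ge H_j+1$. In the case of equality, including $H_j=\infty$, every example attaining $H_{j+1}$ also attains $H_j$. So we need examples only for $j=J$ and for the indices $j<J$ with $H_{j+1}>H_j+1$.

For each index of the latter kind, choose $u_j=f^j(b_r)$ of height $H_j$. Then $h(f(u_j))>h(u_j)+1$. A longest walk ending in $u_j$ is a path with $H_j+1$ vertices. Heights increase by exactly one along it, so it contains no other chosen vertex. Two such paths cannot meet, since they would then run together until one of them ends. The paths are therefore disjoint and have different sizes, so there are at most $\sqrt{2n}$ of them. Stage 1 now costs at most $m(\sqrt{2n}+2)$ examples.

In Stage 3, apply Lemma 4 instead to the set $X'$ of all functions $b\mapsto f^j(b_r)$, $j\ge0$, that are defined on the whole of $S$, with $f$ acting pointwise. Here $m$ orbits suffice. If some equation were valid on $T$ but not on $S$, the maximality argument would give distinct twins of $X$, of the same rank less than $n$, that agree on $T$. Under our identification they are distinct twins of $X'$, a contradiction. Hence $|T|=O(m\sqrt n)$. □

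**Theorem 5.** *For all sufficiently large $n$, there are graphs on $n$ vertices of the following kinds:*

(i) *a totally rectangular graph $\mathcal B$ for which $\mathcal C_{\mathcal B,m}$ has VC-dimension at least $\lfloor m/2\rfloor\lfloor(n-1)/2\rfloor$;*

(ii) *an acyclic unary partial function graph $\mathcal B$ for which it has VC-dimension $\Omega(m\sqrt n)$.*

*Proof.* Both constructions are padded with isolated vertices.

(i) Let $N=\lfloor(n-1)/2\rfloor$. Take two directed cycles $o,u_1,\dots,u_N,o$ and $o,v_1,\dots,v_N,o$ that share only $o$. Give $o$ position 0, and give $u_j,v_j$ position $j$. Vertices in different positions have disjoint sets of $k$-step successors. The sets for $u_j$ and $v_j$ are disjoint if $j+k\le N$ and equal otherwise. So the graph is totally rectangular.

For $1\le i\le N$, consider the following condition on $(x,y)$, with auxiliary variables $z,z',z''$:
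$$\mathrm{PATH}_{i-1}(z',x),\ \mathrm{PATH}_{i-1}(z',z),\ \mathrm{PATH}_{N-i}(z,z''),\ \mathrm{PATH}_{N-i}(y,z'').$$
It holds for $(o,o)$. It holds for $(u_j,v_j)$ if $j<i$, with $z=v_j$, and if $j>i$, with $z=u_j$. It fails for $(u_i,v_i)$, because then $z=u_i$, and $z''$ would have to be both $u_N$ and $v_N$.

Group the arguments into $\lfloor m/2\rfloor$ pairs. Take the tuples that have some $(u_i,v_i)$ in one pair and $o$ everywhere else. Condition $i$, imposed on a given pair, excludes exactly one of these tuples. Conjunctions of such conditions therefore shatter them.

(ii) For $1\le i\le N+1$, build a tree as follows. Start with a directed path $p_0,\dots,p_N$, and put $v_i=p_0$. Attach a new path of length $i-1$ ending in $p_0$. If $i<N$, also attach a new path of length $2N$ ending in $p_{i+1}$. The disjoint union of these trees has at most $(N+1)(4N+1)$ vertices, so we may take $N=\Theta(\sqrt n)$.

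In tree $i$, we have $h(p_j)=i-1+j$ for $j\le i$, and $h(p_j)\ge2N$ for $j>i$. So, for $1\le j\le N$, the condition $\mathrm{PATH}_j(x,z),\mathrm{PATH}_{2j}(z',z)$ holds at $x=v_i$ iff $j\ne i$. Consider the $mN$ tuples with one entry in $\{v_1,\dots,v_N\}$ and all other entries equal to $v_{N+1}$. As in (i), they are shattered. □

### 5.5 Polynomial learnability

We can now prove the main result.

**Theorem 6.** *Simple logic programs with totally rectangular background knowledge are efficiently PAC-learnable by extended clauses from*
$$O\!\left(\frac{mn+\log(1/\delta)}{\varepsilon}\right)$$
*examples, whatever the size of the target. On unary partial function graphs,*
$$O\!\left(\frac{m\sqrt n+\log(1/\delta)}{\varepsilon}\right)$$
*examples suffice. Given a bound $s$ on the size of the target basic clause, the same sample bounds are achieved with a basic clause as hypothesis, in time that is also polynomial in $s$.*

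*As worst-case bounds in $m,n,\varepsilon,\delta$, both are optimal up to a constant factor among all learners, the first for $m\ge2$.*

*Proof.* Let $S$ be the set of positive examples. If it is empty, output the empty program. Otherwise run Algorithm 1 with $s=\infty$. By Theorem 3, the output represents $G_{\mathcal B}(S)$. Theorems 1(i) and 4 give the sample bounds.

If a size bound $s$ is given, run the algorithm with this $s$ and unfold the result. Each path atom becomes at most $n+s$ ordinary atoms. By Theorems 2 and 3, the target clause $C$ satisfies
$$G_{\mathcal B}(S)\subseteq K_s(S)\subseteq C_{\mathcal B}.$$
So the error of the hypothesis is at most that of $G_{\mathcal B}(S)$.

Optimality follows from Theorems 1(ii) and 5, for large $n$, $\varepsilon\le1/8$ and $\delta\le1/100$. □

## 6 Weaker assumptions and colors

### 6.1 Omitting one rectangularity condition

The next proof combines the satisfiability encoding of [6], which goes back to [12, 17], with subdivided versions of the oriented paths used in [3, 10].

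**Theorem 7.** *Fix $k\ge1$. Unless RP = NP, simple logic programs are not PAC-learnable by extended clauses in polynomial time over the graphs that are $\ell$-rectangular for all $\ell\ne k$. This holds for oriented forests and $m=1$, even if the time may depend polynomially on the target size.*

*Proof.* Let $F$ be a CNF formula with $\nu\ge2$ variables. Number the literals by $[N]=\{1,\dots,N\}$, where $N=2\nu$.

*The graph.* For $I\subseteq[N]$, let $Q_I$ be an oriented path made of $2N+1$ segments. For $i\notin I$, segment $2i$ is a *zigzag* of $k$ forward, $k$ backward and $k$ forward edges. Every other segment consists of $k$ forward edges.

A *spider* is obtained from several such paths, its *legs*, by identifying their initial vertices to a *root*. Assign *levels* so that the root has level 0 and every edge goes up by one. All other vertices then have positive level.

The graph $\mathcal B$ is a disjoint union of spiders with roots $o_0,o_1,\dots,o_\nu$. For $v\ge1$, spider $v$ has two legs $Q_{[N]\setminus\{i\}}$, one for each literal $i$ of variable $v$. Spider 0 has a leg $Q_{[N]\setminus Z}$ for each clause $Z$ of $F$. The examples $o_1,\dots,o_\nu$ are positive, and $o_0$ is negative.

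*Rectangularity.* Every vertex of outdegree at least 2 is a source, and every vertex of indegree at least 2 is a sink. Every maximal directed path has length at least $k$. A vertex of indegree at least 2 is the end of exactly two maximal directed paths, and one of them has length $k$.

A violation of $\ell$-rectangularity gives walks $u\to^\ell v$, $u'\to^\ell v$ and $u'\to^\ell v'$ with $u\ne u'$ and $v\ne v'$. The last two walks can part only at a source, and the first two can merge only at a sink. Hence $u'$ is a source and $v$ is a sink, so $\ell\ge k$. The first two walks enter $v$ by different edges, so $\ell\le k$. Thus $\mathcal B$ is $\ell$-rectangular for all $\ell\ne k$.

*If $F$ is satisfiable, a small consistent clause exists.* A level-preserving homomorphism $Q_I\to Q_J$ exists iff $I\subseteq J$. Indeed, a zigzag folds onto a straight segment. On the other hand, if $i\in I\setminus J$, then only $Q_I$ has a directed path from level $(2i-2)k$ to level $(2i+1)k$. Also, a level-preserving image of $Q_I$ in a spider lies in a single leg.

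Let $I$ be the set of true literals of a satisfying assignment. Take the clause with body $Q_I$ whose head variable is the initial vertex. It covers $o_1,\dots,o_\nu$ but not $o_0$, and its size is at most $s=3k(2N+1)$.

*If $F$ is unsatisfiable, no consistent clause exists.* Let $C$ cover the positive examples. After unfolding, we may assume that $C$ is basic. Let $A$ be the component of the head term $x$ in $A_C$. It contains no constant, since $o_1$ and $o_2$ lie in different components of $\mathcal B$. The other components of $A_C$ can be mapped as for $o_1$. It therefore suffices to map $A$ to spider 0 with $x\mapsto o_0$.

Let $\varphi_v$ map $A$ to spider $v$ with $x\mapsto o_v$. All these maps induce the same levels on $A$. Send the vertices of level 0 to $o_0$, and let $A'$ be a component of what remains of $A$.

Each $\varphi_v$ maps $A'$ into one leg $Q_{I_v}$. The set $\bigcap_vI_v$ is the set of true literals of an assignment. This assignment falsifies a clause of $F$, so spider 0 has a leg $Q_J$ with $\bigcap_vI_v\subseteq J$.

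For each $i\notin J$, choose $v$ with $i\notin I_v$. The levels from $(2i-1)k$ to $2ik$ carry identical zigzags in $Q_{I_v}$ and $Q_J$. On these levels, map $A'$ into $Q_J$ by copying $\varphi_v$. These ranges of levels are disjoint. On every other level $Q_J$ has a unique vertex, which we use.

Edges within one range are preserved. Between any other two consecutive levels, $Q_J$ has exactly one edge. An edge of $A$ that enters or leaves a range does so, under $\varphi_v$, at the first or last vertex of the zigzag, respectively. Hence the remaining edges are preserved too, and $C$ covers $o_0$.

*From a learner to an RP algorithm.* Run the learner, up to its time bound, on the uniform distribution over the $\nu+1$ examples. Use the size bound $s$, $\varepsilon=1/(\nu+2)$ and $\delta=1/3$. If $F$ is satisfiable, the output is consistent with probability at least $2/3$.

Reject if the output is not a clause, contains $\mathrm{PATH}_d$ with $d\ge n$, or equates different constants. Otherwise unfold it, and let $A$ be the component of its head term $x$. Accept iff $A$ is constant-free and maps to $\mathcal B$ with $x\mapsto o_v$ for each $v\ge1$, but not with $x\mapsto o_0$. A consistent output is accepted. Conversely, acceptance means that the clause with body $A$ is consistent, so $F$ is satisfiable.

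These tests take polynomial time. First check that $A$ has nonnegative levels with $x$ at level 0. Then test each component $A'$, together with its neighbors of level 0, for a level-preserving map to each leg. Arc consistency decides this, because the edge relation of an oriented path is closed under coordinatewise minimum in the order along the path [11]. □

### 6.2 Colored unary partial function graphs

Suppose now that the background knowledge and the clause bodies may also contain unary predicates, called *colors*.

With path predicates alone, the question of [14] has a negative answer unless RP = NP. This is essentially the result of [6]. To see it, replace $Q_I$ in the preceding proof by a directed path of length $N$ into the root, colored exactly at the distances $i\in I$ from the root. Measure levels by distance from the root. A component $A'$ then maps to leg $J$ iff its levels are at most $N$ and its colored levels lie in $J$. The rest of the reduction is unchanged.

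A small further extension of the language restores learnability. For a set $U$ of constants, let the *list atom* $\mathrm{IN}_U(x)$ mean $x\in U$.

**Theorem 8.** *Over colored unary partial function graphs, a single clause is efficiently PAC-learnable by extended clauses with one list atom for each head variable. The learner uses $O((mn+\log(1/\delta))/\varepsilon)$ examples, for any number of colors. This is optimal already for one color.*

*Proof.* Let $\mathcal B$ be the uncolored graph of the partial function $f$. For nonempty $S$, put
$$H(S)=G_{\mathcal B}(S)\cap(U_1\times\dots\times U_m),\qquad U_r=\{b_r:b\in S\}.$$
The learner outputs $H(S)$, using Algorithm 1 and $m$ list atoms.

Let $\mathcal L$ be the class of intersections of an uncolored concept with a Cartesian product of $m$ sets. It is closed under intersection, and $H(S)$ is its smallest member containing $S$. By the proof of Theorem 4, a subset of $S$ of size $O(m\sqrt n)+mn$ generates the same member. So $\mathcal L$ has VC-dimension $O(mn)$. By Theorem 1(i), it remains to show that $H(S)=S$ whenever $S$ is the nonempty concept of a colored clause $C$.

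Repeatedly identify terms of $C$ that have a common predecessor in the body. Since $\mathcal B$ is functional and $S\ne\emptyset$, this preserves the concept and never identifies two constants. The body becomes the graph of a partial function $g$.

Let $c\in H(S)$. For each $r\le m+n$, choose a color-preserving homomorphism $\varphi_r$ witnessing some $b\in S$ with $b_r=c_r$.

If $g^j(e_r)=g^{j'}(e_q)$, then $f^j(b_r)=f^{j'}(b_q)$ for all $b\in S$. An uncolored extended clause expresses this equality, so it also holds for $c\in G_{\mathcal B}(S)$. Hence $\varphi_r$ and $\varphi_q$ agree wherever the $g$-orbits of $e_r$ and $e_q$ meet.

Define $\varphi$ on the union $Y$ of these orbits by using $\varphi_r$ on the orbit of $e_r$. If the orbit of a vertex $z\notin Y$ first enters $Y$ at $y$, put $\varphi(z)=\varphi_r(z)$ for the least $r$ such that the orbit of $e_r$ contains $y$. On all remaining vertices use $\varphi_1$.

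On the terms of each body atom, $\varphi$ agrees with a single $\varphi_r$. So it is a color-preserving homomorphism with $\varphi(e_r)=c_r$ for all $r$. Thus $c\in S$.

For the lower bound, take a loop with color $Q$ and a disjoint cycle of length $n-1$ in which all vertices but one have color $Q$. For $0\le i<n-1$, the conditions $\mathrm{PATH}_i(x,z),Q(z)$ each exclude a different single vertex of the cycle. They shatter the $m(n-1)$ tuples with one entry on the cycle and all others on the loop. Apply Theorem 1(ii). □

## 7 Remarks and open problems

Assume RP $\ne$ NP, and let $W$ be a set of positive integers. By Theorems 6 and 7, a single clause is efficiently learnable by extended clauses over the graphs that are $k$-rectangular for all $k\in W$ if and only if $W$ contains every positive integer. This does not exclude tractable classes defined by conditions of another kind, and a classification of those remains open.

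Our bounds on the VC-dimension are tight in the worst case. It would be useful to determine the dimension of an individual graph, up to a constant factor, from its derived graphs. We have also not addressed the question of [14] on approximating the smallest number of clauses in a consistent program.
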